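# Doubly Exponential Accuracy Is Achievable and Optimal in Differentially Private Distributed Weakly Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can locate a solution of a private optimization problem when an eavesdropper reads every message and the nodes share no secret. The local objectives are Lipschitz and weakly convex, and two objectives are adjacent if their difference is $\delta$-Lipschitz. The task is to come within distance $\alpha$ of a point that has a subgradient of norm at most $\mu$. We give an $(\epsilon,\gamma)$-differentially private algorithm that succeeds once $\epsilon\mu/\delta$ is of order $\log\log(1/\alpha)$, up to factors polynomial in the problem parameters, in $\log(1/\gamma)$ and in $\log\log\log(1/\alpha)$. Its local computations are not efficient. We also prove that order $\log\log(1/\alpha)$ is necessary for every interactive algorithm when $\gamma$ is polynomially small in $\delta/(\epsilon\mu)$, already for two nodes with convex objectives in the plane. In this regime the optimal distance is $\exp(-\exp(\tilde\Theta(\epsilon\mu/\delta)))$. Under a global sharpness condition, a unique minimizer with $b$-bit rational coordinates is recovered exactly, at a privacy cost nearly logarithmic in $b$.

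## I. Introduction

Consider $N$ nodes that cooperate over a network to solve

$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i$ is known only to node $i$. A long-standing aim is to solve (1) exactly while keeping the messages differentially private (DP).

Noise-injection methods reach only a neighborhood of the optimum [2], [3], and [4] rules out privacy for stable dynamics with vanishing message noise. Exact convergence has been claimed under a narrower adjacency relation [5]. Ou, Wang, Liu and Lu [1] pursue it for nonconvex problems under full $\delta$-adjacency, which bounds only the difference of two gradients. However, their privacy budget over $K$ iterations grows like $r^{-K}$, where $r<1$ is the noise decay rate, while exactness requires $K\to\infty$.

For smooth problems this conflict cannot be removed. The objectives $\|x\|^2/2$ and $\|x\|^2/2+\delta x_1$ are adjacent, and their minimizers distinguish them with certainty. But this obstruction concerns the *gradient* tolerance $\mu$. It does not limit the *distance* $\alpha$ to a $\mu$-stationary point, the second accuracy parameter of nonsmooth optimization [6]. A sharp minimizer, for example, does not move at all under a small Lipschitz perturbation. Whether privacy is compatible with exactness thus depends on the privacy cost of $\alpha$.

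Related bounds are known for a trusted curator who holds all the data; see Table I. A curator can even release a stable solution exactly [11]. In a network, no node can compute that solution or test its stability alone. The standard alternative pays for each of the $\log(1/\alpha)$ halvings of the search region, which costs order $\sqrt{\log(1/\alpha)}$ even with Gaussian noise.

**Table I.** Dependence of the privacy or sample requirement on the accuracy $\alpha$. The rows use different models and accuracy measures.

| Work | Model | Problem type | Dependence on $\alpha$ |
|---|---|---|---|
| [1] | network | smooth, Polyak–Łojasiewicz | polynomial in $1/\alpha$ |
| [7], [8] | curator | nonsmooth, nonconvex | polynomial in $1/\alpha$ |
| [9] | curator | convex, smoothing radius $\alpha$ | $\log(1/\alpha)$ |
| [10] | curator | convex interpolation with growth | $\mathrm{polylog}(1/\alpha)$ |
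| **This paper** | network | Lipschitz, weakly convex | $\tilde\Theta(\log\log(1/\alpha))$ |

The contributions are as follows.

1. **An algorithm for which almost all digits are free.** For Lipschitz weakly convex objectives and approximate DP, its cost is $\tilde O(\log\log(1/\alpha))$. It uses no key and does not narrow $\delta$-adjacency. Local computation is unrestricted.
2. **A matching lower bound.** For $d,N\ge2$ and small $\gamma$, every algorithm needs $\epsilon\mu/\delta=\Omega(\log\log(1/\alpha))$, whatever its messages and number of rounds. A curator solves the same instances exactly.
3. **Exact solutions.** Under global sharpness, a unique rational minimizer of bounded bit length is recovered exactly with a finite budget.

The algorithm uses the Laplace, exponential and sparse vector mechanisms [13]. Paying only for a learner's mistakes is an idea from [14], our value function is modeled on mistake trees [15], and the volume argument comes from cutting-plane methods [16]. The new step is a tracking lemma for subdifferentials, Lemma 2(iii).

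The lower bound adapts the interval-splitting argument of Cohen et al. [12], which requires the input to arrive online. Our nodes hold their entire inputs from the start. The new step shows that privacy itself forces them to behave online on a pointer-chasing instance [19]. It uses the product structure of two-party protocols [17] and a max-information bound in the spirit of [18].

Section II formulates the problem and Section III develops the algorithm. Section IV treats convergence, Section V treats privacy and the lower bound, and Section VI concludes.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is its unit ball, and $[Q]=\{1,\dots,Q\}$. $\operatorname{Lap}(b)$ is the Laplace distribution of scale $b$. A cube $B$ is closed and axis-parallel, with center $c_B$ and half-side $r_B$. We write $\partial\phi(B)=\bigcup_{x\in B}\partial\phi(x)$. The letter $C$ denotes absolute constants.

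## II. Problem Formulation

### A. Distributed Optimization Problem

The network is a connected undirected graph, so a node can broadcast by flooding. The nodes have independent private random seeds. Each message is a function of the sender's objective, its seed and earlier messages.

**Assumption 1.** Each $f_i$ is $L$-Lipschitz, and $f_i+\frac M2\|\cdot\|^2$ is convex, where $M>0$.

**Assumption 2.** $f(0)-\inf f\le\Delta$.

Unlike [1], we bound the subgradients but do not require differentiability.

**Definition 1.** A point $\hat x$ is *$(\mu,\alpha)$-stationary* if some $x$ with $\|x-\hat x\|\le\alpha$ satisfies $\operatorname{dist}(0,\partial f(x))\le\mu$.

### B. Differential Privacy

The observation $\mathcal O$ consists of all messages on all links.

**Definition 2.** Two function sets $F$ and $F'$ are *$\delta$-adjacent* if they differ at only one node $i_0$, and $f_{i_0}-f'_{i_0}$ is $\delta$-Lipschitz.

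For differentiable objectives this is the adjacency of [1]. If $f_i$ is an average of $m$ losses, each $L$-Lipschitz, then $\delta=2L/m$ covers the replacement of any one record.

**Definition 3.** An algorithm is *$(\epsilon,\gamma)$-DP* if
$$\mathbb P(\mathcal O\in S\mid F)\le e^\epsilon\,\mathbb P(\mathcal O\in S\mid F')+\gamma$$
for all events $S$ and all $\delta$-adjacent $F,F'$ satisfying Assumptions 1 and 2.

Unless stated otherwise, $0<\epsilon\le1$, $0<\gamma\le1/2$ and $0<\alpha\le\mu/(16M)$. Put

$$\kappa=d+N+\frac L\mu+\frac{M\Delta}{\mu^2},\qquad \ell=\ln\ln\frac{\mu}{M\alpha},\qquad \Lambda=\ln\frac{\kappa\ell}{\gamma}.$$

## III. Algorithm Development

Replacing $f_i(x)$ by $(M/\mu^2)f_i(\mu x/M)$, we assume $\mu=M=1$ in the algorithm and in all proofs. Define

$$G=10\kappa^2,\quad \bar r=\frac1{8N\sqrt d},\quad \lambda=\frac1{4d},\quad \zeta=\frac{\lambda^2}{5000\,dNG},\quad \nu=\frac{\zeta}{512\,dN},\quad \xi=\min\Big\{\frac{\zeta}{120000},\frac{\bar r^2}{800\kappa}\Big\}.$$

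These numbers and their reciprocals are at most $\kappa^C$. Define also

$$T=\lceil\log_2(1/\alpha)\rceil,\quad \eta=e^{-C_1\Lambda},\quad \tau_1=\eta^2,\quad \tau_2=(\eta^2/T)^2,$$
$$s=\lceil\log_2(G/\tau_2)\rceil,\quad k=\lceil15C_1d\Lambda\rceil,\quad \sigma=\frac{\zeta}{4\sqrt d\,N(k+1)}.$$

We have $\eta=(\gamma/(\kappa\ell))^{C_1}$ and $s=O(\ell+C_1\Lambda)$. We may therefore fix the absolute constant $C_1$ so large that $s\ge8$ and

$$\eta\,P(\kappa,s,k)\le\gamma/4\tag{2}$$

for each of the finitely many polynomials $P$ arising below.

The algorithm works in *epochs*. An epoch has a dimension $p\le d$, convex local functions $\phi_i$ on $\mathbb R^p$ with sum $\Phi$, and a root cube of half-side $r_0$. Each $\phi_i$ is $f_i$ plus a public function, restricted to a public affine subspace.

Place the origin at the center of the root. For $0\le t\le T+s$, a *cube of level $t$* lies in the root, has half-side $r_t=2^{-t}r_0$, and has its center in $(r_t/8)\mathbb Z^p$. Its *children* are the cubes of level $t+1$ inside it. If $\|z-c_B\|_\infty\le r_B/2$, then the child of $B$ nearest to $z$ has its center within $r_B/32$ of $z$ in every coordinate.

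### A. First Tier: Certification

The first tier minimizes $\Phi$, plus a public linear function of slope at most $1$, over a cube $B$ to accuracy $\xi r_B$. It takes $\lceil16d(NG+2)^2/\xi^2\rceil$ projected subgradient steps and averages the iterates.

At a point $x$, node $i$ broadcasts the Steiner point $\mathbb E[\phi_i'(x;Z)Z]\in\partial\phi_i(x)$, where $Z$ is standard Gaussian and $\phi_i'(x;Z)$ is the directional derivative. It adds independent $\operatorname{Lap}(b_1)$ noise to each coordinate, with $b_1=\xi/(4dNC_1\Lambda)$.

A *probe of slope $\zeta'$* applies this routine to $\Phi-\zeta'\langle a,\cdot\rangle$ for each $a\in\{\pm e_1,\dots,\pm e_p\}$, obtaining points $z_a$. Put $z=z_{e_1}$. The probe is *tight* if $\|z_a-z\|_\infty\le r_B/100$ for all $a$. We use two probes.

- $\mathrm{Zoom}(B)$ uses slope $\zeta$. If tight, it returns the child nearest to $z$. Otherwise it *fails* and returns $z$ and some $z'=z_a$ with $\|z-z'\|>r_B/100$.
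- $\mathrm{Test}(B)$ uses slope $\zeta/1200$. It *passes* if it is tight and $\|z-c_B\|_\infty\le r_B/4$.

### B. Second Tier: Tracking

In the second tier, a node announces a matrix $E$. It then predicts $Ex$ for the unknown point $x$ toward which the cubes are shrinking.

**Definition 4.** A set $\Gamma$ of cubes is *$E$-trackable in $B$* if there is a map $y$ from cubes to $\mathbb R^p$, called a *tracker*, such that

$$\sum_{t=t'}^{u}\frac{\|y(B_t)-Ec_D\|}{r_t}\le\eta\tag{3}$$

whenever $B\supseteq B_{t'}\supset\dots\supset B_u\supset D$, each $B_t$ has level $t$, $u<T$, and $D\in\Gamma$ has level $u+s$.

Let $\mathcal E$ be the set of $p\times p$ matrices with entries in $(\tau_2/d)\mathbb Z\cap[-5dG,5dG]$. A useful $E$ must cover the directions in which the subgradients vary. We measure its shortfall by

$$\operatorname{def}(\phi,B,E)=\max_{\|v\|=1}\big(W_\phi(B,v)-\|Ev\|\big)_+,\qquad W_\phi(B,v)=\max_{g,g'\in\partial\phi(B)}\langle g-g',v\rangle .$$

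Working upward from the deepest level, define $V(\phi,B,E)$ as the least $h\ge\operatorname{def}(\phi,B,E)$ for which

$$\Gamma_h=\{D\subset B:\ \operatorname{level}(D)\ge\operatorname{level}(B)+s,\ V(\phi,D)>h-\sigma\}$$

is $E$-trackable in $B$, and set $V(\phi,B)=\min_{E\in\mathcal E}V(\phi,B,E)$. The least $h$ exists because $\Gamma_h$ is a right-continuous step function of $h$ and is eventually empty.

Let $b_2=\sigma/(16\ln(|\mathcal E|T/\eta))$. *Tracking from $B=B_{t_0}$* proceeds as follows.

1. Node $i$ broadcasts a matrix $E_i\in\mathcal E$, drawn with probability proportional to $\exp(-V(\phi_i,B,E)/b_2)$. By a fixed rule it picks a tracker $y_i$ for $\Gamma_h$, where $h=V(\phi_i,B,E_i)$. It also draws $w_i\sim\operatorname{Lap}(b_2)$.
2. At level $t<T$, node $i$ computes
$$q_{i,t}=\max\{V(\phi_i,D):D\subset B_t\text{ of level }t+s\}-V(\phi_i,B,E_i).$$
It draws $w_{i,t}\sim\operatorname{Lap}(b_2)$ and broadcasts "go" if $q_{i,t}+w_i+w_{i,t}\ge-\sigma/2$, and "stop" otherwise.
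3. If all nodes say "go", each broadcasts $\tilde y_i$, equal to $y_i(B_t)$ plus noise uniform on $[-\nu r_t,\nu r_t]^p$. Let $B_{t+1}$ be the child of $B_t$ nearest to the minimum-norm least-squares solution of the equations $E_ix=\tilde y_i$. Return to step 2.

Tracking ends at the first level $t_1$ at which a node stops, or at $t_1=T$.

### C. Interplay Between the Tiers and Distributed Implementation

The first tier is reliable but spends privacy at every level. The second can cross many levels for a single charge, but it may head toward a wrong point. Algorithm 1 uses bisection to find where it went wrong. Every decision depends only on broadcast messages, so all nodes hold the same cubes.

**Algorithm 1 (certify and track).**

1. Set $c=0$. Repeat at most $20\Delta/\bar r^2+1$ times: put $\phi_i=f_i+\|\cdot-c\|^2$, and use the first tier to minimize $\Phi$ over the cube with center $c$ and half-side $\kappa$, obtaining $z$. Leave the loop if $\|z-c\|\le\bar r/4$, and otherwise set $c=z$. Then start an epoch with $p=d$ and a root of center $c$ and half-side $\bar r$.
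2. In an epoch with $p=0$, output the only point. Otherwise set $B=\mathrm{Zoom}(\text{root})$. While $t_0=\operatorname{level}(B)<T$, run the following *stage*:
   - Track from $B$, obtaining $B_{t_0}\supset\dots\supset B_{t_1}$.
   - Regard level $t_0$ as passed and level $t_1+1$ as not passed. By bisection with $\mathrm{Test}(B_t)$, find $u$ such that level $u$ passed and level $u+1$ did not.
   - Apply $\mathrm{Zoom}$ $s$ times starting from $B_u$, and call the result $B$.

   When the level of $B$ is at least $T$, output $c_B$.
3. Whenever $\mathrm{Zoom}$ fails on a cube of half-side $r$, returning $z,z'$, end the epoch. Put $c'=(z+z')/2$, add $(\lambda/N)\|\cdot-c'\|$ to each $\phi_i$, and restrict to the hyperplane through $c'$ orthogonal to $z-z'$. Start an epoch there, with a root of center $c'$ and half-side $9\zeta r/\lambda$.

The algorithm aborts if step 1 exhausts its repetitions or an epoch needs more than $4Nk+1$ stages.

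## IV. Convergence Analysis

### A. Stationarity Guarantee

Call an execution *regular* if:

- every first-tier Laplace variable has magnitude at most $\xi/(4dN)$;
- every second-tier Laplace variable has magnitude at most $\sigma/16$;
- every chosen matrix satisfies $V(\phi_i,B,E_i)\le V(\phi_i,B)+\sigma/8$.

Let $\Phi^*=\inf\Phi$. A cube $B$ is *centered* if $\Phi$ has a minimizer and every minimizer $x^*$ satisfies $\|x^*-c_B\|_\infty\le r_B/3$. It is *certified* if, in addition, every minimizer satisfies $\|x^*-c_B\|_\infty\le r_B/8$ and

$$\Phi(x)-\Phi^*\ge\tfrac\zeta2\|x-x^*\|_\infty\quad\text{whenever }\|x-x^*\|_\infty\ge r_B/2.\tag{4}$$

**Lemma 1.** The following hold in a regular execution.

(i) A cube that passes $\mathrm{Test}$ is centered. On a centered cube, $\mathrm{Zoom}$ either fails or returns a certified cube.

(ii) If $B$ is certified, then $W_\Phi(B,v)\ge\zeta/(2\sqrt d)$ for every unit vector $v$.

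(iii) If some cube $D$ with $r_D\le r_B/128$ is certified, and a minimizer satisfies $\|x^*-c_B\|_\infty\le r_B/8$, then $B$ passes $\mathrm{Test}$.

*Proof.* See Appendix A.

Part (iii) of the next lemma is the main geometric fact. It allows a convex function to be tracked through all $T$ levels with only $k=O(d\Lambda)$ changes of matrix.

**Lemma 2.** Let $\phi$ and $\phi'$ be convex.

(i) If $D\subseteq B$, then $0\le V(\phi,D)\le V(\phi,B)$.

(ii) If $\phi-\phi'$ is $\delta$-Lipschitz, then replacing $\phi$ by $\phi'$ changes $V(\phi,B,E)$ and $V(\phi,B)$ by at most $2\delta$.

(iii) If the subgradients of $\phi$ on the root have norm at most $G$, then $V(\phi,B)\le k\sigma$ for every cube $B$.

*Proof.* See Appendix B.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 1 outputs a $(\mu,\alpha)$-stationary point with probability at least $1-\gamma$. It uses at most $\kappa^C\Lambda\big(\Lambda+\ln\frac{\mu}{M\alpha}\big)$ broadcast rounds.

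*Proof.* See Appendix C.

### B. Global Optimum Guarantee

The next condition is the sharp counterpart of the Polyak–Łojasiewicz condition.

**Assumption 3.** Every $x$ with $\operatorname{dist}(0,\partial f(x))\le\mu$ is a global minimizer.

**Corollary 1.** Under Assumptions 1–3, the output is within $\alpha$ of a global minimizer with probability at least $1-\gamma$. If the minimizer is unique and its coordinates are rational with denominators at most $2^b$, then for $\alpha<2^{-2b-1}$ the nodes recover it exactly by rounding.

*Proof.* Apply Theorem 1, and note that two distinct such rationals differ by at least $2^{-2b}$. ∎

For fixed $\mu/M$, exact recovery therefore needs only $\ell=O(\log b)$.

## V. Differential Privacy

**Theorem 2.** There is an absolute constant $C$ such that Algorithm 1 is $(\epsilon,\gamma)$-DP whenever

$$\frac{\epsilon\mu}{\delta}\ \ge\ \kappa^C\Lambda^2(\ell+\Lambda).$$

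*Proof.* See Appendix D.

The dependence on $\ell$ cannot be improved beyond the factors involving $\Lambda$.

**Theorem 3.** Let $d,N\ge2$, $L\ge4\mu$ and $\Delta\ge\mu^2/M$. Put $m=\lceil14\epsilon\mu/\delta\rceil$ and assume $\gamma\le\epsilon/(90m^2)$. Consider any $(\epsilon,\gamma)$-DP algorithm with finitely many rounds. Suppose that, on every instance with convex local objectives satisfying Assumptions 1–3, node 1 obtains a $(\mu,\alpha)$-stationary point with probability at least $2/3$. Then

$$\ln\ln\frac{\mu}{M\alpha}\le Cm.$$

*Proof.* See Appendix E.

**Corollary 2.** Fix $d,N,L,M,\Delta,\mu,\epsilon$ as in Theorem 3. Let $w=\epsilon\mu/\delta\to\infty$ and $\gamma=w^{-c}$ for a fixed $c>2$. Let $\alpha^*$ be the infimum of the distances achievable with probability $2/3$ by $(\epsilon,\gamma)$-DP algorithms under Assumptions 1 and 2. Then

$$\Omega\Big(\frac{w}{\ln^2w}\Big)\le\ln\ln\frac{\mu}{M\alpha^*}\le O(w).$$

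*Proof.* For $\ell\le w$ we have $\Lambda=O(\ln w)$, so Theorems 1 and 2 give the left inequality. Theorem 3 gives the right one. ∎

**Remark 1 (approximate privacy is needed).** Let $\gamma=0$ and $\mu=M=1$. Give node 2 the objective $2\|x-ze_1\|$ with $z\in[0,1/2]$, and give the other nodes zero. Any two of these instances are joined by $\lceil4/\delta\rceil$ adjacent steps. Group privacy, applied to values of $z$ spaced $3\alpha$ apart, gives $\alpha\ge\frac19e^{-\epsilon\lceil4/\delta\rceil}$. Pure privacy thus permits only singly exponential accuracy.

**Remark 2 (the cost comes from decentralization).** The instances on which Appendix E uses accuracy satisfy $f(x)-f(x^*)\ge2\mu\|x-x^*\|$. Their minimizer is unchanged by fewer than $2\mu/\delta$ adjacent steps. A curator can therefore release it exactly, with high probability, once $\epsilon\mu/\delta\ge C\ln(1/\gamma)$ [11].

**Remark 3 (smooth objectives).** If $f$ is also $\bar M$-smooth with $\bar M\ge16M$, then $\alpha=\mu/\bar M$ gives $\|\nabla f(\hat x)\|\le2\mu$, with $\ell=\ln\ln(\bar M/M)$. Conversely, under the parameter conditions of Theorem 3, reaching $\|\nabla f(\hat x)\|\le\mu$ on all convex $\bar M$-smooth instances requires $\bar M/M\le d\exp(e^{Cm})$; see Appendix E.

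## VI. Conclusions

For Lipschitz weakly convex problems over public links, the distance accuracy $\alpha$ costs $\log\log(1/\alpha)$ in approximate privacy, up to lower-order factors and for polynomially small $\gamma$. In that regime no fixed budget gives exact convergence on all sharp instances, but a finite budget gives exact sharp solutions of bounded bit length. The algorithm enumerates all cubes locally, and its factor $\kappa^C$ is large. Finding an efficient version, and the optimal dependence on $d$ and $N$, remain open.

## Appendix

### A. Proof of Lemma 1

Each new root has its center in the previous root and at most half its half-side. Hence the balls of radius $2\sqrt d\,r_0$ about successive root centers are nested, and the first has radius at most $1/4$. On these balls, and on the cubes of step 1, the subgradients of every $\phi_i$ have norm at most $G$.

In a regular execution, the summed subgradient has error at most $\xi/(4\sqrt d)$. A cube of half-side $r$ has diameter at most $2\sqrt d\,r$. With the standard constant stepsize, $n$ projected subgradient steps therefore have error at most $2\sqrt d\,r(NG+2)/\sqrt n+\xi r/2$. For our number of steps this is at most $\xi r$.

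Consider a probe of slope $\zeta'\in\{\zeta,\zeta/1200\}$ on $B$, and write $r=r_B$. Since $\xi\le\zeta'/100$,

$$\Phi(x)\ge\Phi(z_a)+\zeta'\langle a,x-z_a\rangle-\zeta'r/100\qquad(x\in B).$$

Taking $x$ to minimize $\Phi$ on $B$ gives

$$\Phi(z_a)\le\min_B\Phi+3\zeta'r.\tag{5}$$

If the probe is tight, maximizing over $a$ gives

$$\Phi(x)\ge\min_B\Phi+\zeta'\big(\|x-z\|_\infty-r/50\big)\qquad(x\in B).\tag{6}$$

In the rest of this appendix, distances are in the sup norm.

(i) By (6), the minimizers over $B$ lie within $r/50$ of $z$. If $\mathrm{Test}$ passes, they lie within $r/3$ of $c_B$. By convexity they are then exactly the global minimizers.

Now let $\mathrm{Zoom}$ succeed on a centered cube. Then $z$ is within $r/2$ of $c_B$, so every minimizer is within $r/32+r/50\le r/16$ of the child's center. A point $x$ at distance $r/4$ from $x^*$ lies in $B$, and (6) gives $\Phi(x)-\Phi^*\ge\zeta(r/4-r/25)\ge\zeta r/8$. Convexity along rays gives (4) for the child.

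(ii) Let $x=x^*+(r_B/2)v/\|v\|_\infty\in B$ and $g\in\partial\Phi(x)$. By (4), $\langle g,x-x^*\rangle\ge\zeta r_B/4$, so $\langle g,v\rangle\ge\zeta/(2\sqrt d)$. Also $0\in\partial\Phi(x^*)$.

(iii) By (5), $\Phi(z_a)-\Phi^*\le\zeta r/400$. Applying (4) to $D$ shows that every $z_a$ is within $r/200$ of $x^*$. The probe is therefore tight, and $z$ is within $r/4$ of $c_B$. ∎

### B. Proof of Lemma 2

(i) Shrinking $B$ reduces the shortfall, the sets $\Gamma_h$, and the family of chains in (3).

(ii) The directional derivatives of $\phi$ and $\phi'$ along unit vectors differ by at most $\delta$, so the shortfalls differ by at most $2\delta$. By induction from the deepest level, the set $\Gamma_{h+2\delta}$ for $\phi'$ is contained in the set $\Gamma_h$ for $\phi$. Subsets of trackable sets are trackable, and the argument is symmetric.

(iii) *Step 1: convex bodies.* Let the uniform distribution on a convex body $K\subset\mathbb R^p$ have mean $g_K$ and covariance $S^2$, with $S$ positive definite. We use three known facts:

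- $g_K+S\mathbb B\subseteq K\subseteq g_K+(p+1)S\mathbb B$ [20, Thm. 4.1].
- Every halfspace containing $g_K$ contains at least $1/e$ of the volume [21].
- The linear functional $\langle v,\cdot\rangle$ has density at most $1/\|Sv\|$ [22, Lemma 5.5].

Let $K'\subseteq K$ be a convex body with matrix $S'$ and volume ratio $\varrho$. Comparing widths in direction $v$, the first and third facts give

$$\|S'v\|\le2d\|Sv\|,\qquad \varrho\|Sv\|\le4d\|S'v\|.\tag{7}$$

Moreover,

$$\varrho>3/4\quad\Longrightarrow\quad g_K+S\mathbb B/10\subseteq K'.\tag{8}$$

Indeed, otherwise $K'$ lies in a halfspace $\{g:\langle v,g-g_K\rangle\le\|Sv\|/10\}$, which contains at most $1-1/e+1/10<3/4$ of the volume.

*Step 2: similar subdifferentials force similar positions.* For $j=1,2$, let $K_j(A)=\operatorname{conv}\partial\phi(A)+\tau_j\mathbb B$, with volume $v_j(A)$ and matrix $S_j(A)$. Let $A$ have level $t$, and let $D,D'\subset A$ have levels at least $t+s$. We claim that

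$$v_j(D),v_j(D')>\tfrac34v_j(A)\quad\Longrightarrow\quad\|S_j(A)(c_D-c_{D'})\|\le40\sqrt d\,\tau_jr_t.\tag{9}$$

Monotonicity of $\partial\phi$ gives $\langle g-g',c_D-c_{D'}\rangle\ge-2G\sqrt d\,(r_D+r_{D'})$ for $g\in\partial\phi(D)$ and $g'\in\partial\phi(D')$. This inequality extends to the convex hulls. Since $2^{-s}G\le\tau_j$ and $\|c_D-c_{D'}\|\le2\sqrt d\,r_t$, we obtain

$$\langle g-g',c_D-c_{D'}\rangle\ge-8\sqrt d\,\tau_jr_t\qquad\big(g\in K_j(D),\ g'\in K_j(D')\big).$$

By (8), both bodies contain the same translate of $S_j(A)\mathbb B/10$. Choosing $g,g'$ to be suitable opposite points of this ellipsoid proves (9).

*Step 3: the matrix.* Fix $B$. Obtain $E\in\mathcal E$ by rounding the entries of $2(p+1)S_2(B)$ toward zero, which changes that matrix by at most $\tau_2$ in operator norm. For unit $v$, the width of $K_2(B)$ is $W_\phi(B,v)+2\tau_2\le2(p+1)\|S_2(B)v\|$. Hence

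$$\operatorname{def}(\phi,B,E)=0,\qquad\|Ev\|\le6d\|S_2(B)v\|\le6d(G+1).$$

Put $\varrho_1=3/4$, $\varrho_2=\sqrt{\tau_2}$ and

$$\Gamma=\{D\subseteq B:\ v_j(D)>\varrho_jv_j(B)\text{ for }j=1,2\}.$$

Suppose $A\subseteq B$ contains a member of $\Gamma$. Apply (7) to $K_2(B)\subseteq K_j(B)$ and to $K_j(A)\subseteq K_j(B)$. This gives

$$\|Ev\|\le48d^3\varrho_j^{-1}\|S_j(A)v\|\qquad(j=1,2).\tag{10}$$

*Step 4: $\Gamma$ is $E$-trackable.* For $A\subseteq B$ of level $t<T$, let $y^j(A)=Ec_{D'}$, where $D'$ maximizes $v_j$ among the cubes in $A$ of level at least $t+s$. Put $C_0=3000d^4$. Let $y(A)$ be the projection of $y^2(A)$ onto the ball of radius $C_0\tau_1r_t$ about $y^1(A)$.

Take a chain and a cube $D\in\Gamma$ as in Definition 4. By (9) and (10) with $j=1$, that ball contains $Ec_D$ for every $A=B_t$. Consequently,

$$\|y(B_t)-Ec_D\|\le\min\big\{2C_0\tau_1r_t,\ \|y^2(B_t)-Ec_D\|\big\}.$$

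Call $t$ *good* if $t+s\le u$ and $v_2(B_{t+s})>\frac34v_2(B_t)$. For good $t$, (9) and (10) with $j=2$ give $\|y^2(B_t)-Ec_{B_{t+s}}\|\le1920d^4\sqrt{\tau_2}\,r_t$. Also $\|E(c_{B_{t+s}}-c_D)\|\le12d^2\tau_2r_t$. The error at a good level is thus at most $C_0\sqrt{\tau_2}\,r_t$.

Along the chain, $v_2$ is nonincreasing and falls by a factor less than $1/\sqrt{\tau_2}$. The number of levels that are not good is therefore at most $s+s\log_{4/3}(1/\sqrt{\tau_2})\le2s^2$. By (2), the sum in (3) is at most

$$TC_0\sqrt{\tau_2}+4s^2C_0\tau_1\le5s^2C_0\eta^2\le\eta.$$

*Step 5: the potential.* Define

$$\Pi(B)=\sum_{j=1}^2\frac{\ln\big(v_j(B)/\operatorname{vol}(\tau_j\mathbb B)\big)}{\ln(1/\varrho_j)}\ge0.$$

Every $D\subset B$ outside $\Gamma$ satisfies $\Pi(D)\le\Pi(B)-1$. We show $V(\phi,B)\le\sigma\Pi(B)$ by induction from the deepest level. For $h=\sigma\Pi(B)$, the induction hypothesis gives $\Gamma_h\subseteq\Gamma$. Steps 3 and 4 then give $V(\phi,B,E)\le h$.

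Finally, $K_j(B)\subseteq(G+1)\mathbb B$ and $G+1\le1/\eta$. Hence $\Pi(B)\le3dC_1\Lambda/\ln(4/3)+4d\le k$. ∎

### C. Proof of Theorem 1

There are at most $d(4Nk+1)$ stages. Each uses $O(T)$ tracking rounds and $O(s)$ probes, which gives the round bound. There are at most $\kappa^Cks$ first-tier Laplace variables, and each violates regularity with probability $\eta$. In a stage, each node violates the other two conditions with probability at most $2\eta$. By (2), the execution is regular with probability at least $1-\gamma$. Assume that it is.

*Initialization.* In step 1, $\Phi$ is $N$-strongly convex, its minimizer is within $L/2$ of $c$, and $\Phi(z)-\Phi^*\le\bar r^2/800$. So $z$ is within $\bar r/20$ of the minimizer. If $\|z-c\|>\bar r/4$, then $f(z)\le f(c)-\bar r^2/20$. By Assumption 2 the loop ends within its limit, and the first root is centered.

*Each stage makes progress.* Consider an epoch with a centered root. By Lemma 1(i), every stage starts at a certified cube $B$. Unless $\mathrm{Zoom}$ fails, it ends at a certified cube $D\subset B_u$ of level $u+s$. Suppose that $u+s<T$. We claim that some node satisfies

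$$V(\phi_i,D)\le V(\phi_i,B,E_i)-3\sigma/8.\tag{11}$$

If $u=t_1$, some node said "stop" at level $u$, and (11) holds for that node.

Otherwise $B_{u+1}$ did not pass $\mathrm{Test}$. Suppose (11) fails for every node. Then $D$ belongs to every node's tracked set, so (3) and $\eta\le\nu$ give

$$\|\tilde y_i-E_ic_D\|\le2\sqrt d\,\nu r_t\qquad(t_0\le t\le u).$$

By Lemma 2(iii), $\operatorname{def}(\phi_i,B,E_i)\le V(\phi_i,B,E_i)\le(k+1)\sigma$. Lemma 1(ii) and the subdifferential sum rule then give, for unit $v$,

$$\sum_i\|E_iv\|\ge\frac{\zeta}{2\sqrt d}-N(k+1)\sigma=\frac{\zeta}{4\sqrt d}.$$

The stacked matrix therefore has least singular value at least $\zeta/(4\sqrt{dN})$. Each least-squares solution is within $8dN\nu r_t/\zeta=r_t/64$ of $c_D$.

Initially $\|c_D-c_B\|_\infty\le r_{t_0}/4$, since both cubes are certified. Induction on $t$ now gives $\|c_D-c_{B_{t+1}}\|_\infty\le r_t/64+r_t/32=3r_{t+1}/32$ for all $t\le u$. Hence $\|x^*-c_{B_{u+1}}\|_\infty\le r_{u+1}/8$. By Lemma 1(iii), $B_{u+1}$ passes $\mathrm{Test}$, a contradiction. This proves (11).

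By (11), regularity and Lemma 2(i), the stage lowers $\sum_iV(\phi_i,B)$ by at least $\sigma/4$. This sum lies in $[0,Nk\sigma]$, so the epoch has at most $4Nk+1$ stages.

*The output.* We prove the following by induction on $p$. If the root is centered, then the output is within $\alpha$ of a point $x$ that lies within $2\sqrt d\,r_0$ of the root's center and satisfies $\operatorname{dist}(0,\partial\Phi(x))\le2\lambda p$.

This is clear if $p=0$. If the epoch reaches level $T$, take $x=x^*$.

Otherwise $\mathrm{Zoom}$ fails on a centered cube of half-side $r$. By (5) and convexity, $\Phi\le\Phi^*+3\zeta r$ at $z$, $z'$ and $c'$. Every minimizer of the new objective is therefore within $3\zeta r/\lambda$ of $c'$, so the new root is centered.

The induction hypothesis gives a point $x$ with $\|x-c'\|\le18\sqrt d\,\zeta r/\lambda$. By the sum and restriction rules, some $g\in\partial\Phi(x)$ has a component of norm at most $2\lambda(p-1)+\lambda$ along the hyperplane. For the normal component,

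$$\langle g,z-c'\rangle\le\Phi(x+z-c')-\Phi(x)\le3\zeta r+NG\|x-c'\|,$$

and the same holds with $z'$ in place of $z$. Since $\|z-c'\|>r/200$, the normal component has norm at most $4200\sqrt d\,NG\zeta/\lambda\le\lambda$. This completes the induction.

In the first epoch, $\partial f(x)=\partial\Phi(x)-2N(x-c)$. Thus $\operatorname{dist}(0,\partial f(x))\le2\lambda d+4N\sqrt d\,\bar r=1$. ∎

### D. Proof of Theorem 2

Let $F$ and $F'$ differ at node $i_0$. For any history, its two local functions $\phi,\phi'$ have a $\delta$-Lipschitz difference. Define a *hybrid* execution that runs on $F$, except that node $i_0$ uses the tracker $y'$ that $\phi'$ would select for the public pair $(B,E_{i_0})$.

*The hybrid versus $F'$.* Given the history, the tracking messages have the same law in these two executions. The other messages of node $i_0$ come from standard purely private mechanisms [13, Ch. 3]:

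- A Steiner point changes by at most $\delta\,\mathbb E\|Z\|^2\le d\delta$, so each first-tier message costs at most $d^{3/2}\delta/b_1$.
- By Lemma 2(ii), each choice of a matrix costs at most $4\delta/b_2$.
- The go/stop messages of a stage form one run of the sparse vector mechanism, with adaptive queries of sensitivity $4\delta$. Shifting the threshold noise by $4\delta$ and the stopping query's noise by $8\delta$ shows that the run costs at most $12\delta/b_2$.

The total is at most

$$\kappa^C\delta\,(ks/b_1+k/b_2)\le\kappa^{C'}\Lambda^2(\ell+\Lambda)\,\delta\le\epsilon.$$

By adaptive composition, $\mathbb P_{\rm hyb}(S)\le e^\epsilon\,\mathbb P(S\mid F')$ for every event $S$.

*The hybrid versus $F$.* Give the two executions the same randomness, except that the tracking messages of node $i_0$ are coupled maximally while the histories agree. By (2), with probability at least $1-\gamma/2$, all second-tier Laplace variables of that node have magnitude at most $\sigma/16$. Fix such values in advance.

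Consider any stage along a common history, and let $u$ be the latest level at which a tracking message is due. Node $i_0$ said "go" at level $u$. Hence some $D\subset B_u$ of level $u+s$ satisfies

$$V(\phi,D)-V(\phi,B,E_{i_0})\ge-5\sigma/8.$$

The hypothesis of the theorem ensures $4\delta<3\sigma/8$. By Lemma 2(ii), the same difference for $\phi'$ exceeds $-\sigma$. So $D$ lies in both tracked sets, and two applications of (3) give

$$\sum_{t=t_0}^u\frac{\|y(B_t)-y'(B_t)\|}{r_t}\le2\eta.$$

The coupling fails at level $t$ with conditional probability at most $\|y(B_t)-y'(B_t)\|_1/(2\nu r_t)$. Along every common history, these probabilities sum to at most $d(4Nk+1)\sqrt d\,\eta/\nu\le\gamma/2$. Therefore $\mathbb P(S\mid F)\le\mathbb P_{\rm hyb}(S)+\gamma$. ∎

### E. Proof of Theorem 3

The notation here is independent of Section III. Set

$$n=80^m,\quad\beta=\frac1{30m^2},\quad R=2^{mn},\quad H=6^mR,\quad\vartheta=\frac{\beta^3}{128RH^6},\quad Q=\Big\lceil\frac{R^2}{\vartheta\beta}\Big\rceil,\quad\rho=\frac1{100nQ^n}.$$

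Since $\ln(3/\rho^n)=O(mn^3)=e^{O(m)}$, it suffices to rule out $\alpha\le\rho^n/3$. Suppose that an algorithm achieves this accuracy.

**Step 1: tables as convex functions.** A *table* $A$ maps the strings over $[Q]$ of length less than $n$ to $\{0,\dots,Q\}$. For a string $w$, put $x(w)=\sum_tw_t\rho^t$. Let $\chi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside $[-\frac12,\frac12]$, and be linear in between. Define

$$\psi_A(x)=\sum_{t=1}^n\ \sum_{w\in[Q]^{t-1}}A(w)\,\rho^t\,\chi\Big(\frac{x-x(w)}{\rho^{t-1}}\Big).$$

Distinct strings of length $t-1$ have encodings at least $\rho^{t-1}$ apart. For $X\in[Q]^n$ we also have $|x(X)-x(X_{<t})|\le\rho^{t-1}/4$. Hence

$$\psi_A(x(X))=\sum_{t=1}^nA(X_{<t})\rho^t.\tag{12}$$

The derivative of $\psi_A$ has total variation at most $16nQ^n\rho<1/6$. Let $\omega_A\ge0$ be a convex function with $\omega_A(0)=0$ and $\omega_A''=|\psi_A''|$ as measures. Then $\psi_A$ and $\omega_A$ are $\frac16$-Lipschitz, and $\omega_A\pm\psi_A$ are convex. It follows that

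$$h_A(x,y)=|y-\psi_A(x)|+\omega_A(x)$$

is convex, nonnegative and $\sqrt{10/9}$-Lipschitz.

Give node 1 tables $A_1,\dots,A_m$ and node 2 tables $A_1',\dots,A_m'$, which we call *records*. Set

$$f_1=\frac3m\sum_jh_{A_j}(x_1,x_2)+2\|(x_3,\dots,x_d)\|,\qquad f_2=\frac3m\sum_jh_{A'_j}(x_2,x_1),$$

and let the other objectives be zero. These instances and their convex combinations satisfy Assumptions 1 and 2.

Replacing one record changes an objective by a $7/m$-Lipschitz function. By linear interpolation, this takes at most $\lfloor1/\epsilon\rfloor$ adjacent steps. Group privacy shows that the algorithm is $(1,\beta)$-DP with respect to replacing one record.

**Step 2: random instances.** Draw independent uniform tables $a,b$ with values in $[Q]$. They define a *path* $(X,Y)$ by

$$Y_t=a(X_{<t}),\qquad X_t=b(Y_{<t})\qquad(1\le t\le n).$$

For all $j$ and $w$, draw independent fair bits $c_j(w)$ and $c_j'(w)$. Let $A_j(w)=c_j(w)a(w)$ and $A_j'(w)=c_j'(w)b(w)$. Write $\mathbb P$ for the joint law of these variables and the execution.

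The *patterns* of the two nodes are the $m\times n$ matrices $(c_j(X_{<t}))$ and $(c_j'(Y_{<t}))$. Let $\mathbb P_\pi$ be $\mathbb P$ conditioned on both patterns being $\pi$. Then $\mathbb P_\pi\le R^2\,\mathbb P$. Equivalently, $\mathbb P_\pi$ is obtained by overwriting the bits along the path before running the algorithm.

Each message depends only on earlier messages and the variables of its sender. By induction on the messages, under $\mathbb P$ the variables $(a,c)$ and the seed of node 1 are conditionally independent of $(b,c')$ given $\mathcal O$. Thus, given the inputs, $\mathcal O$ has a density

$$p(\mathcal O;a,c)\,q(\mathcal O;b,c')$$

with respect to its law under $\mathbb P$, where $p$ and $q$ are the posterior-to-prior ratios. Let $\bar p$ and $\bar q$ be their averages over uniform $c$ and $c'$.

Let $U_t$ be $\mathbb P(X_{\le t}=w\mid\mathcal O,a)$, evaluated at the true prefix $w=X_{\le t}$. Define $U_t'$ likewise from $Y$ and $b$. Both are nonincreasing in $t$ and equal $1$ at $t=0$. The *progress* of the algorithm is

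$$Z=\max\{t\le n:\ \max(U_t,U_t')\ge\vartheta\}.$$

It is one fixed function of $(\mathcal O,a,b)$, which we evaluate under each $\mathbb P_\pi$.

**Step 3: accuracy forces full progress.** Let $\pi$ be the all-ones pattern. By (12), $x^*=(x(X),x(Y),0,\dots,0)$ lies on the curve of every record. The Lipschitz bounds on $\psi_A$ and $\omega_A$ then give $f(x)-f(x^*)\ge2\|x-x^*\|$.

So Assumption 3 holds, and an accurate output determines $X$. Under $\mathbb P$, node 1's guess of $X$ is independent of $X$ given $(\mathcal O,a)$. It is therefore correct while $U_n<\vartheta$ with probability at most $\vartheta$. Hence

$$\mathbb P_\pi(Z<n)\le\tfrac13+R^2\vartheta\le\tfrac13+\beta.\tag{13}$$

**Step 4: an erased column blocks progress.** Under $\mathbb P$, condition on column $t$ of both patterns being zero. The entry $X_t=b(Y_{<t})$ then appears in no record, so it is uniform and independent of $(\mathcal O,a,X_{<t})$. At most $1/\vartheta$ of its values give $U_t\ge\vartheta$. The same holds for $Y_t$. Hence, if column $t$ of $\pi$ is zero,

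$$\mathbb P_\pi(Z\ge t)\le\frac{2R^2}{\vartheta Q}\le2\beta.\tag{14}$$

**Step 5: privacy prevents looking ahead.** We show that if $\pi$ and $\pi'$ agree in their first $t$ columns, then

$$|\mathbb P_\pi(Z<t)-\mathbb P_{\pi'}(Z<t)|\le5m\beta.\tag{15}$$

We first bound the likelihood ratios. Fix $a$ and $b$. Under $\mathbb P_\pi$, the bit arrays of the $2m$ records are independent. Let $p_j$ be the average of $p$ over $c_{j+1},\dots,c_m$ under this law, and let $q_\pi$ be the corresponding average of $q$ over all of $c'$.

Given $c_1,\dots,c_j$, the observation has density $p_jq_\pi$. The densities $p_jq_\pi$ and $p_{j-1}q_\pi$ are mixtures over coupled inputs that differ in one record, so they satisfy the $(1,\beta)$-DP inequality. The probability $z$ of the event $\{p_j>2e\,p_{j-1}\}$ under the first density thus satisfies $z\le z/2+\beta$. Since $p_m=p$ and $p_0\le R\bar p$, a union bound gives

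$$\mathbb P_\pi(p>H\bar p)\le2m\beta.$$

The same bound holds for $q$.

Put $g=\min(p/\bar p,H)$ and $g'=\min(q/\bar q,H)$. Let $g_\pi$ and $g_\pi'$ be their averages over the bits, conditioned on the pattern $\pi$ along $X$ and along $Y$, respectively. The product form of the density gives

$$0\le\mathbb P_\pi(Z<t)-\mathbb E\big[1_{Z<t}\,g_\pi g'_\pi\big]\le4m\beta,\tag{16}$$

where $\mathbb E$ is expectation under $\mathbb P$. The same holds for $\pi'$.

We next show that $g$ can distinguish $\pi$ from $\pi'$ below only a few prefixes. Fix $(\mathcal O,a)$, and regard $g$ as a function of the uniform bits $c$. For each possible $X\in[Q]^n$,

$$g_\pi-g_{\pi'}=\mathbb E_c[g\,\varphi_X],\qquad\varphi_X=R\big(1_{\text{pattern along }X\text{ is }\pi}-1_{\text{pattern along }X\text{ is }\pi'}\big).$$

We have $\mathbb E_c\varphi_X^2\le2R$. Because the first $t$ columns agree, $\varphi_X$ is a product of two factors. One depends on bits at strings of length less than $t$. The other has mean zero and depends only on bits at strings beginning with $X_{\le t}$. Functions $\varphi_X$ with different prefixes $X_{\le t}$ are therefore orthogonal.

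Let $u=\beta/(4H)$. Let $\mathcal S(\mathcal O,a)$ be the set of prefixes in $[Q]^t$ that have an extension $X$ with $|g_\pi-g_{\pi'}|>u$. Choose one such extension for each prefix. Bessel's inequality gives $|\mathcal S|\le2RH^2/u^2$.

On $\{Z<t\}$, the true prefix has posterior probability less than $\vartheta$ given $(\mathcal O,a)$. Hence

$$\mathbb P(X_{\le t}\in\mathcal S,\ Z<t)\le\frac{2RH^2\vartheta}{u^2}=\frac uH.$$

It follows that $\mathbb E[1_{Z<t}|g_\pi-g_{\pi'}|]\le2u$, and likewise for $g'$. All these averages lie in $[0,H]$, so the expectations in (16) for $\pi$ and $\pi'$ differ by at most $4Hu=\beta$. This proves (15).

**Step 6: interval splitting.** This step follows the idea of [12]. Let $\pi^0$ be the all-ones pattern and $[l_0,r_0)=[0,n)$. Given $\pi^j$, split $[l_j,r_j)$ into 80 equal intervals. Let $[l_{j+1},r_{j+1})$ be one that is least likely to contain $Z$ under $\mathbb P_{\pi^j}$. Obtain $\pi^{j+1}$ by setting row $j+1$ to zero in all columns after $l_{j+1}$.

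Put $z_j=\mathbb P_{\pi^j}(l_j\le Z<r_j)$. For fixed $a$ and $b$, changing one row changes one record at each of two nodes. Therefore

$$z_{j+1}\le\frac{e^2}{80}z_j+(1+e)\beta\le\frac{z_j}{10}+4\beta,\qquad\text{so}\qquad\sum_{j=1}^mz_j\le\frac19+5m\beta.$$

By (15) with $t=l_{j+1}$,

$$\mathbb P_{\pi^{j+1}}(Z<r_{j+1})\le\mathbb P_{\pi^j}(Z<r_j)+5m\beta+z_{j+1}.$$

Summing over $j$ and using (13),

$$\mathbb P_{\pi^m}(Z<r_m)\le\tfrac49+11m^2\beta<0.82.$$

But $r_m=l_m+1$ and the $l_j$ are nondecreasing, so column $r_m$ of $\pi^m$ is zero. By (14), the same probability is at least $1-2\beta>0.93$. This contradiction proves the theorem. ∎

*The smooth case in Remark 3.* Average every objective over the ball of radius $\alpha'=\rho^n/30$. This preserves convexity, adjacency and Assumptions 1 and 2, and makes the sum $(8d/\alpha')$-smooth. Under the all-ones pattern, the smoothed sum satisfies

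$$\langle\nabla f(x),x-x^*\rangle\ge2\|x-x^*\|-8\alpha'.$$

A point with $\|\nabla f(x)\|\le1$ is therefore within $8\alpha'<\rho^n/3$ of $x^*$ and determines $X$. The rest of the proof is unchanged.
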